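\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{Def}{Definition}
\newtheorem{exa}{Example}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\bias}{bias}

\begin{document}

\title{Linear Boolean classification, symmetric sets and\\ progressions of weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least number of linear queries that separate two classes of Boolean vectors is the codimension of a largest subspace of $\F_2^n$ avoiding their sumset. Abbe, Alon, Bandeira and Sandon studied this number when the sumset is an annulus. We ask for which permutation-invariant sumsets a constant fraction of the $n$ queries can be saved. It is shown that this happens if and only if the permitted Hamming weights up to $n/2$ include $\Omega(n)$ consecutive multiples of some integer. This follows from a theorem on binary linear codes that makes no assumption on the distance or the dual distance. For fixed $R>0$ and large $n$, the weights of every such code of dimension $Rn$ include all the multiples of some $d=O(R^{-1}\log(2/R))$ in an interval of length $\Omega(Rn)$. Both bounds are optimal up to absolute constants.
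\end{abstract}

\section{Introduction}
An unknown vector $x\in\F_2^n$ belongs to one of two disjoint classes $S_1,S_2$. We may ask for parities of subsets of its coordinates, all chosen in advance, and must then name the class without error. This is the \emph{linear Boolean classification} problem of Abbe, Alon, Bandeira and Sandon \cite{aabs}. A query matrix succeeds exactly when its kernel misses $S_1+S_2$. Of course $n$ queries suffice. When can one do substantially better? Here are two examples.

\begin{exa}
The first class is $\{0^n\}$, and the second consists of the vectors whose Hamming weight is a prime.
\end{exa}
Take a matrix with distinct columns and append a row of ones. Its kernel has no vector of odd weight and none of weight $2$, so $\lceil\log_2n\rceil+1$ queries are enough.

\begin{exa}\label{squares}
The first class is $\{0^n\}$, and the second consists of the vectors whose Hamming weight is a nonzero square.
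\end{exa}
Now only $\lfloor\sqrt n\rfloor$ weights are forbidden. Yet none of the three kinds of kernels used in \cite{aabs} works in dimension $\Omega(n)$. A span of unit vectors needs a long initial interval of permitted weights. A random code needs a long interval around half its length. Repeating every coordinate $d$ times restricts attention to the multiples of $d$, but these include squares as well.

One may ask whether some other kernel does better, here or for any other set of forbidden weights. We show that, as far as saving a constant fraction of the queries is concerned, a random code with repeated coordinates works whenever anything does. In particular, Example \ref{squares} requires $n-o(n)$ queries.

\subsection{Results}
A set of vectors is \emph{symmetric} if it is invariant under permutations of the coordinates. The sumset of two disjoint symmetric classes is symmetric, and is thus described by a set $A\subseteq[n]$ of forbidden weights. Let $k(A,n)$ be the largest dimension of a subspace of $\F_2^n$ with no weight in $A$, so that $m^*(A,n)=n-k(A,n)$ is the least number of queries. The annuli of \cite{aabs} are the case where $A$ is an interval. In this paper $A$ is arbitrary.

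Our main result (Theorem \ref{main}) says that, for fixed $R>0$ and large $n$, the weights of any subspace of dimension $Rn$ include all the multiples of some integer
\[
d\le \frac{12}{R}\log_2\frac3R
\]
in a subinterval of $[1,n/2]$ of length $Rn/1600$. Each of the two bounds is optimal up to its constant (Section \ref{counter}). If $\ell(A,n)$ is the largest number of consecutive multiples of a positive integer that lie in $[1,n/2]\setminus A$, we deduce (Corollary \ref{char}) that for any sequence of sets $A$,
\begin{align}
m^*(A,n)=n-o(n)\quad\Longleftrightarrow\quad \ell(A,n)=o(n).\label{equiv}
\end{align}

\subsection{Background on the weights of linear codes}
Delsarte \cite{delsarte} proved that a binary code of length $n$ with at most $m$ distinct nonzero distances has size at most
\begin{align}
\sum_{i=0}^m\binom ni.\label{del}
\end{align}
A linear code of positive rate therefore has $\Omega(n)$ distinct weights. This alone cannot give progressions of more than logarithmic length, since a random set of density $1/2$ has none.

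The closest earlier result that we know is due to Enomoto, Frankl, Ito and Nomura \cite{efin}, who proved that $k(\{a\},n)=a-1$ for even $a$ with $n/2<a\le n$. Together with shortening, this shows that a code of dimension $k$ has every even weight in $(n-k,k]$. It gives a progression of linear length at each rate above $1/2$, and nothing at lower rates. Codes with a forbidden weight are studied further in \cite{bcz,sid}. At low rates, Olson's theorem \cite{olson} gives a nonzero weight divisible by any prescribed power of two not exceeding $k$.

Weight distributions are known to be approximately binomial under assumptions on the dual distance, see for example \cite{kl}. Without such assumptions, Linial and Samorodnitsky \cite{ls} used character sums to show that, at a fixed rate above $1/2$, each weight is taken by an $O(n^{-1/2})$ fraction of the code. We need lower bounds instead, at every positive rate. Finally, the weights of a direct sum of repetition codes are the subset sums of their lengths, so Theorem \ref{main} may be compared with the results on long progressions in subset sums \cite{sv}.

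\section{Preliminaries and the critical problem for symmetric sets}
Computing $k(A,n)$ is the case of the critical problem of Crapo and Rota \cite{cr} in which the set to be avoided is symmetric. We work throughout with the kernel. A \emph{code} is a subspace of $\F_2^n$, and $w$ is the Hamming weight.

\subsection{Circuits, blocks and shortening}
\begin{Def}
Let $V$ be a code. A set $B\subseteq[n]$ is
\begin{itemize}
\item a relation if $\sum_{i\in B}x_i=0$ for all $x\in V$,
\item a circuit if it is a minimal nonempty relation,
\item independent if it contains no nonempty relation.
\end{itemize}
The shortening of $V$ at $B$ is $V_B=\{x\in V: x_i=0\text{ for all }i\in B\}$.
\end{Def}
\noindent We use the following standard facts.
\begin{itemize}
\item Relations are closed under symmetric difference, so each is a disjoint union of circuits.
\item $V_B$ has codimension at most $|B|$ in $V$. If $B$ is independent, equality holds and a uniform $x\in V$ is uniform on $B$.
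\item $C$ is a relation of $V_B$ iff $C\triangle B'$ is a relation of $V$ for some $B'\subseteq B$.
\end{itemize}

\begin{Def}
The support of $V$ is the set of coordinates that do not vanish identically on $V$, and $s(V)$ is its size. It is partitioned into blocks, where $i,j$ lie in the same block if $x_i=x_j$ for all $x\in V$. For $V\neq\{0\}$, $g(V)$ is the greatest common divisor of the block sizes.
\end{Def}
Each block of a nonzero subcode $U\subseteq V$ is a union of blocks of $V$, so $g(V)$ divides $g(U)$. Shortening at one coordinate removes at most one block from the support.

\subsection{Differences}
Write $\ee(\theta)=\exp(2\pi\ii\theta)$, and let $\|\theta\|$ be the distance from $\theta$ to $\Z$. For a function $f$ on a code $U$, put $\Delta_hf(x)=f(x+h)-f(x)$. Viewing coordinates as integers in $\{0,1\}$, induction on $D\ge1$ gives
\begin{align}
\Delta_{h_1}\cdots\Delta_{h_D}x_i=(-2)^{D-1}(-1)^{x_i}\,h_{1,i}\cdots h_{D,i}.\label{der}
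\end{align}
For complex $f$, put $\partial_hf(x)=f(x+h)\overline{f(x)}$. If $x$ is uniform in $U$ and $h$ is uniform in a subcode, then $|\E f|^2\le\E_x|\E_hf(x+h)|^2=\E\,\partial_hf(x)$. Iterating as in \cite{gowers},
\begin{align}
|\E f|^{2^D}\le\E\,\partial_{h_1}\cdots\partial_{h_D}f(x),\label{cs}
\end{align}
where $x,h_1,\dots,h_D$ are independent and each $h_j$ is uniform in a subcode of $U$ that may depend on $j$.

\section{Results}
\begin{thm}\label{main}
For every $R_0\in(0,1]$ there is $n_0$ such that the following holds for $n\ge n_0$. Let $V\subseteq\F_2^n$ be a code of dimension $k=Rn$ with $R\ge R_0$. Then there are a positive integer $d\le(12/R)\log_2(3/R)$ and an interval in $[1,n/2]$, of length at least $k/1600$, in which every multiple of $d$ is the weight of a vector of $V$.
\end{thm}

We first draw the consequences for classification.

\begin{corol}\label{char}
Let $A\subseteq[n]$, $\ell=\ell(A,n)$ and $R=k(A,n)/n$. Then $k(A,n)\ge\ell^2/(2n)-2$. Conversely, if $R\ge R_0>0$ and $n$ is large in terms of $R_0$, then
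\[
\ell\ge\frac{R^2n}{20000\log_2(3/R)}.
\]
In particular, \eqref{equiv} holds.
\end{corol}
\begin{proof}
The second bound follows by counting the multiples of $d$ in Theorem \ref{main}. For the first, assume $k_0=\lfloor\ell^2/(2n)\rfloor-1$ is positive, and let $ud,\dots,(u+\ell-1)d$ lie in $[1,n/2]\setminus A$. Put $n'=2u+\ell-1\le n/d$. By Hoeffding's inequality, a uniform vector of $\F_2^{n'}$ has weight outside $[u,u+\ell-1]$ with probability at most $2\exp(-\ell^2/(2n))\le2^{-k_0}$. By a union bound, some linear map $\F_2^{k_0}\to\F_2^{n'}$ sends every nonzero vector to a vector with weight in this interval. It is injective since $u\ge1$. Repeat each coordinate of its image $d$ times and pad with zeros.
\end{proof}

\begin{corol}
We have $m^*(A,n)=n-o(n)$ if $A$ is the set of squares in $[n]$. The same holds with probability tending to $1$ if each weight is put in $A$ independently with probability $p$, where $pn\to\infty$.
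\end{corol}
\begin{proof}
Fix $R_0$, and let $d_0$ be a common multiple of the values of $d$ allowed by Theorem \ref{main}. Cover $[1,n/2]$ by $O(1/R_0)$ consecutive intervals of length $R_0n/4000$. In both cases, for large $n$ (and with probability tending to $1$), each of them contains a multiple of $d_0$ that lies in $A$. The interval of Theorem \ref{main} would contain one of them, so $k(A,n)<R_0n$.
\end{proof}

The proof of Theorem \ref{main} has three steps. We find a chain of well-behaved subcodes whose mean weights sweep out a long interval in small steps. We show that each of them attains every weight near its mean, subject to a congruence condition with a large but bounded modulus. We then determine which residues occur, which brings the modulus down to the stated $d$.

\subsection{Subcodes with few short circuits}
\begin{Def}
Let $0<\eta\le1$. A nonzero code $U\subseteq\F_2^n$ is $\eta$-regular if
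\begin{itemize}
\item[(a)] $\sum_C\eta^{|C|}\le n$, the sum being over the circuits of size at least $2$,
\item[(b)] every block has size at most $n^{1/2-\eta}$,
\item[(c)] for each integer $q\ge2$, at least $\eta n$ blocks have size not divisible by $q\,g(U)$.
\end{itemize}
\end{Def}

\begin{prop}\label{chain}
For every $R_0\in(0,1]$ there is $\eta>0$ such that, for large $n$, every code $V\subseteq\F_2^n$ of dimension $k\ge R_0n$ has $\eta$-regular subcodes $U^0\supseteq\dots\supseteq U^N$ with the following properties. Each $U^{j+1}$ is a shortening of $U^j$ at one coordinate, all the $g(U^j)$ are equal, and
\[
\dim U^N\ge 3k/8,\qquad s(U^0)-s(U^N)\ge k/800.
\]
\end{prop}

The main tool is the next lemma. It counts circuits by attaching disjoint events to them, as in the counting of cuts by Karger and Stein \cite{ks} and of codewords by Khanna, Putterman and Sudan \cite{kps}. Write $z^B=\prod_{j\in B}z_j$.

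\begin{lemma}\label{few}
Let $z_1,\dots,z_n>0$. Every code $V$ has a subcode $U$ of codimension at most $3\sum_jz_j$ such that, for every coordinate $i$,
\begin{align}
\sum_{C\ni i}z^{C\setminus\{i\}}\le1,\label{local}
\end{align}
where $C$ ranges over the circuits of $U$.
\end{lemma}
\begin{proof}
Let $Z(U)=\sum_B2^{|B|}z^B$, summed over the independent sets of $U$, and choose $U\subseteq V$ minimizing $2^{-\dim U}Z(U)$. Since $Z(U)\ge1$ and $Z(V)\le\prod_j(1+2z_j)$, the codimension of $U$ is at most $\sum_j\log_2(1+2z_j)\le3\sum_jz_j$.

Let $B$ be independent in $U$. Minimality gives $2^{|B|}Z(U_B)\ge Z(U)$. The independent supersets of $B$ are the disjoint unions of $B$ with an independent set of $U_B$. They therefore contribute
\[
2^{|B|}z^BZ(U_B)\ge z^BZ(U)
\]
to $Z(U)$. If $C\ne C'$ are circuits through $i$, no independent set contains both $C\setminus\{i\}$ and $C'\setminus\{i\}$, as it would contain $C\triangle C'$. Summing over $B=C\setminus\{i\}$ gives \eqref{local}.
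\end{proof}

\begin{proof}[Proof of Proposition \ref{chain}]
Choose a nonzero subcode $V'\subseteq V$ maximizing $\dim V'-k/(2g(V'))$, and put $g=g(V')$ and $\kappa=k/(4g)$. Comparison with $V$ gives $\dim V'\ge k/2$. As $V'$ has at least $\dim V'$ blocks, $g\le2/R_0$ and $\kappa\ge R_0^2n/8$. A nonzero subcode $U\subseteq V'$ with $g(U)\ne g$ has $g(U)\ge2g$, so maximality gives $\dim U\le\dim V'-\kappa$. Hence
\begin{align}
g(U)=g\quad\text{for every $U\subseteq V'$ of codimension less than $\kappa$.}\label{stable}
\end{align}

Take an independent set $I$ of $V'$ of size $\lceil\kappa\rceil$. Apply Lemma \ref{few} to $V'$ with $z_j=1/32$ on $I$ and $z_j=\zeta:=R_0^2/256$ elsewhere. This gives a subcode $U^0$ satisfying \eqref{local}, of codimension at most $3(2\kappa+1)/32\le\kappa/4$. Since $I$ is independent, at most $\kappa/4$ of its coordinates vanish on $U^0$. Let $Y$ contain each of the other coordinates of $I$ independently with probability $1/128$. Put $\rho=\zeta/4$ and
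\[
X=\sum_{C}2^{|C|}\prod_{j\in C}(\rho+\mathbf 1_{j\in Y}),
\]
summed over the circuits of $U^0$. We have $2\E(\rho+\mathbf 1_{j\in Y})\le z_j$ for all $j$, so \eqref{local} gives $\E X\le\sum_Cz^C\le\sum_jz_j\le n/32$. Also $3\kappa/512\le\E|Y|\le(\kappa+1)/128$. By the inequalities of Markov and Chebyshev, we can fix $Y$ with
\[
X\le n,\qquad \kappa/200\le|Y|\le\kappa/4.
\]

Shorten $U^0$ at the elements of $Y$ one at a time to obtain the chain. Its members have codimension at most $\kappa/2\le k/8$ in $V'$. So they have dimension at least $3k/8$, and $g(U^j)=g$ by \eqref{stable}. The elements of $Y$ lie in distinct blocks of $V'$, which are inside the support of $U^0$ and outside that of $U^N$. Thus $s(U^0)-s(U^N)\ge g|Y|\ge k/800$. It remains to check the regularity of $U=(U^0)_{Y'}$ for $Y'\subseteq Y$.

(a) A circuit $C'$ of $U$ of size at least $2$ is disjoint from $Y'$, and its union with some subset of $Y'$ is a relation of $U^0$. In this relation choose a circuit $C$ of $U^0$ meeting $C'$. Then $C\setminus Y'$ is a nonempty relation of $U$ inside $C'$, so it equals $C'$. The map $C'\mapsto C$ is therefore injective, and
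\begin{align}
\sum_{C'}2^{|C|}\rho^{|C'|}\le X\le n.\label{lift}
\end{align}
This gives (a) for $\eta\le\rho$.

(b) Define $L$ by $\zeta^{-L}=n^{1/4}$, so that $2^{-L}=n^{-c}$ with $c=c(R_0)>0$. By \eqref{local}, each coordinate lies in at most $n^{1/4}$ circuits of $U^0$ of size at most $L$. Every pair in a block of $U$ of size $m$ is a circuit $C'$. Using \eqref{lift} for the pairs with $|C|>L$, we get
\[
\binom m2\le mn^{1/4}+\rho^{-2}n^{1-c}.
\]
This gives (b) for $\eta<\min(1/4,c/2)$ and large $n$.

(c) Suppose that fewer than $\kappa/2$ blocks of $U$ have size not divisible by $qg$. Shortening at one coordinate from each gives a subcode of codimension less than $\kappa$ in $V'$ whose block sizes are all divisible by $qg$. This contradicts \eqref{stable}, so (c) holds for $\eta\le R_0^2/16$.
\end{proof}

\subsection{Weights near the mean}
The mean weight of a code $U$ is $s(U)/2$.

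\begin{prop}\label{llt}
For every $\eta\in(0,1]$ there is an integer $r\ge1$ with the following property. Consider a sequence of $\eta$-regular codes $U\subseteq\F_2^n$, with $n\to\infty$, and integers $a=s(U)/2+o(\sqrt n)$. If each $a$ is congruent modulo $2^rg(U)$ to a weight of $U$, then $a$ is a weight of $U$ for all large $n$.
\end{prop}
\begin{proof}
Take $r=\lceil256\eta^{-4}\rceil$, $Q=2^r$ and $g=g(U)$. Let $\mathcal P$ contain one coordinate from each block, and let $gm_i$ be the size of the block of $i\in\mathcal P$. For $x$ uniform in $U$, put
\[
W=\frac{w(x)}g=\sum_{i\in\mathcal P}m_ix_i,\qquad F=\sum_{i\in\mathcal P}m_i(-1)^{x_i}=\frac{s(U)}g-2W,\qquad\sigma^2=\sum_{i\in\mathcal P}m_i^2.
\]
By (a), there are $O(n)$ circuits of each fixed size. In particular, $O(n)$ ordered pairs of coordinates share a block. Together with (c), this gives $\sigma^2=\Theta(n)$. Circuits inside $\mathcal P$ have size at least $3$.

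The first claim removes unwanted coordinates by the Cauchy--Schwarz argument used for systems of linear forms in \cite{gtprimes}. What remains is a product, which is evaluated as in \cite{vw}.

\begin{claim}\label{decay}
There is $c=c(\eta)>0$ such that $|\E\,\ee(\theta W)|\le\exp(-cn\|Q\theta\|^2)$ for all real $\theta$.
\end{claim}
\begin{proof}[Proof of Claim \ref{decay}]
Put $\psi=Q\theta$. For $i\in\mathcal P$, let $\lambda_i=\sum_C(\eta/2)^{|C|}$, summed over the circuits with $i\in C\subseteq\mathcal P$. By (a), $\sum_i\lambda_i\le n$, and clearly $\sum_im_i\le n$. Call $i$ \emph{good} if $\lambda_i,m_i\le4/\eta$. At most $\eta n/2$ elements of $\mathcal P$ are not good.

Call $m$ \emph{popular} if $m_i=m$ for at least $\eta^2n/16$ good $i$. At most $3\eta n/4$ elements of $\mathcal P$ have an unpopular $m_i$, so by (c) the popular values have greatest common divisor $1$. As they are at most $4/\eta$, we can write $1$ as an integer combination of them with coefficients bounded in terms of $\eta$. Thus $\|m\psi\|=\Omega_\eta(\|\psi\|)$ for some popular $m$, and
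\begin{align}
\sum_{i\text{ good}}\|m_i\psi\|^2=\Omega_\eta(n\|\psi\|^2).\label{good}
\end{align}

Colour $\mathcal P$ uniformly at random with the colours $0,\dots,r$. Let $J$ be the set of good $i$ of colour $0$ such that every circuit with $i\in C\subseteq\mathcal P$ receives at least two different nonzero colours. Put $\delta=2/(r+1)\le\eta/2$. Given that a good $i$ has colour $0$, the probability that $i\notin J$ is at most
\[
r\sum_{C:\,i\in C\subseteq\mathcal P}\delta^{|C|-1}\le r\delta^2(2/\eta)^3\lambda_i\le\frac{128}{r\eta^4}\le\frac12.
\]
So each good $i$ lies in $J$ with probability at least $1/(2r+2)$. By \eqref{good}, we can fix a colouring with $\sum_{i\in J}\|m_i\psi\|^2=\Omega_\eta(n\|\psi\|^2)$.

For $0\le j\le r$, let $B_j$ be the set of elements of $\mathcal P\setminus J$ of colour $j$. No circuit inside $J\cup B_j$ meets $J$, so $J$ is independent in $U_{B_j}$. Apply \eqref{cs} with $h_j$ uniform in $U_{B_j}$. By \eqref{der},
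\[
\Delta_{h_0}\cdots\Delta_{h_r}W(x)=(-2)^r\sum_{i\in J}m_i(-1)^{x_i}h_{0,i}\cdots h_{r,i},
\]
since every $i\in\mathcal P\setminus J$ lies in some $B_j$. All the bits on the right are independent and uniform. Hence
\[
|\E\,\ee(\theta W)|^{2Q}\le\prod_{i\in J}\Big(1-\frac{1-\cos(2\pi m_i\psi)}{2Q}\Big)\le\exp\Big(-\frac4Q\sum_{i\in J}\|m_i\psi\|^2\Big),
\]
where we used $1-\cos(2\pi y)\ge8\|y\|^2$.
\end{proof}

The second claim says that $F/\sigma$ is asymptotically Gaussian and independent of $W\bmod Q$.

\begin{claim}\label{gauss}
For fixed $t\in\mathbb R$ and $j\in\Z$,
\[
\E\big[\ee(jW/Q)\exp(\ii tF/\sigma)\big]=\exp(-t^2/2)\,\E\,\ee(jW/Q)+o(1).
\]
\end{claim}
\begin{proof}[Proof of Claim \ref{gauss}]
Let $x,h_0,\dots,h_r$ be independent and uniform in $U$. For $\omega\in\{0,1\}^{r+1}$, put $F_\omega=F(x+\sum_l\omega_lh_l)$. We first show that the $F_\omega/\sigma$ converge jointly to independent standard Gaussians.

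Suppose that $U$ is replaced by the code $\tilde U\supseteq U$ of all vectors that are constant on the blocks of $U$ and zero elsewhere. Then $(F_\omega)_\omega$ is a sum over $i\in\mathcal P$ of independent centred vectors, with entries $\pm m_i$ and covariance $m_i^2$ times the identity. By (b), $\max_im_i=o(\sigma)$, so the central limit theorem applies. The mixed moments converge too, by Hoeffding's inequality. It is therefore enough to show that each mixed moment of fixed order $u$ changes by $o(\sigma^u)$ between $\tilde U$ and $U$.

Expand such a moment over tuples $(i_1,\dots,i_u)\in\mathcal P^u$. Each term is $0$ or $m_{i_1}\cdots m_{i_u}$. It is the same for both codes if the set $\{i_1,\dots,i_u\}$ is independent in $U$. It is zero for both unless $x_{i_1}+\dots+x_{i_u}$ vanishes on $U$. So the change is at most the number of $u$-tuples of coordinates in the support that sum to zero on $U$ and whose entries include a circuit of size at least $3$.

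Split such a tuple into minimal parts that sum to zero. Each part is a circuit of size at least $3$, or a pair of possibly equal coordinates from one block, and can be chosen in $O(n)$ ways.
\begin{itemize}
\item If some part has size at least $3$, there are at most $(u-1)/2$ parts. This gives $O(n^{(u-1)/2})$ tuples.
\item Otherwise all parts are pairs, and the first entries of some $v\ge3$ of them form a circuit. Choose this circuit, then the partners of its elements using (b), then the other pairs. This gives $O(n\cdot n^{v/2}\cdot n^{u/2-v})=O(n^{(u-1)/2})$ tuples.
\end{itemize}
Both counts are $o(\sigma^u)$, which proves the convergence.

Now put $G=\exp(\ii tF/\sigma)-\exp(-t^2/2)$. By \eqref{der}, all $(r+1)$-fold differences of $W$ are divisible by $Q$. Thus \eqref{cs} gives
\[
\big|\E[\ee(jW/Q)G]\big|^{2Q}\le\E\,\partial_{h_0}\cdots\partial_{h_r}G(x).
\]
The expression under the expectation is a product over $\omega$ of bounded continuous functions of $F_\omega/\sigma$, each of Gaussian mean zero. So the right side tends to $0$.
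\end{proof}

Let $b=a/g$. This is an integer, and $W-b=-F/2+o(\sigma)$. In the formula $\Pr(W=b)=\int_0^1\E\,\ee(\theta(W-b))\,d\theta$, substitute $\theta=j/Q+t/(\pi\sigma)$ to get
\[
\pi\sigma\Pr(W=b)=\sum_{j=0}^{Q-1}\int_{|t|\le\pi\sigma/(2Q)}\E\Big[\ee\Big(\frac{j(W-b)}Q\Big)\exp\Big(\frac{2\ii t(W-b)}\sigma\Big)\Big]dt.
\]
By Claim \ref{decay} and $\sigma^2=O(n)$, the integrands are bounded by $\exp(-c't^2)$ for a constant $c'>0$. Claim \ref{gauss} and dominated convergence give
\begin{align}
\pi\sigma\Pr(W=b)=\sqrt{2\pi}\,Q\,\Pr(W\equiv b\bmod Q)+o(1).\label{limit}
\end{align}

Finally, take $b'\ge0$ with $b'\equiv-1-b\pmod Q$. By Lucas' theorem, $\binom{W+b'}{Q-1}$ is odd exactly when $W\equiv b\pmod Q$. This binomial coefficient is the elementary symmetric polynomial of degree $Q-1$ in a list of $b'$ ones and $m_i$ copies of each $x_i$. Modulo $2$, it is thus a polynomial of degree less than $Q$ on $U$, and by assumption it is nonzero somewhere. By the minimum distance of Reed--Muller codes, it is nonzero with probability at least $2^{1-Q}$. So \eqref{limit} is positive for large $n$.
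\end{proof}

Since $0$ is always a weight, Propositions \ref{chain} and \ref{llt} already give Theorem \ref{main} with the larger difference $2^rg$. That suffices for \eqref{equiv}. The next step gives the optimal difference.

\subsection{Weights modulo a power of two}
\begin{prop}\label{res}
Fix $r\ge1$, and consider a sequence of codes $V\subseteq\F_2^n$ with $n\to\infty$. Along some subsequence, $V$ has a subcode of codimension $o(n)$ whose weights, reduced modulo $2^r$, form a subgroup of $\Z/2^r\Z$.
\end{prop}

Let $T$ be a symmetric $D$-linear form on a finite vector space $E$ over $\F_2$. Put $\bias(T)=\E(-1)^{T(h_1,\dots,h_D)}$, and let $\tau(T)$ be the least codimension of a subspace $K$ such that $T$ vanishes on $K^D$. Intersecting subspaces shows that $\tau$ is subadditive. For $D\ge3$, let $\phi(T)$ be the dimension of the span of the $(D-2)$-linear forms $T(x,y,\cdot)$, for $x,y\in E$. For $D\le2$, put $\phi(T)=0$.

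The following lemma is of the ``bias implies low rank'' type \cite{gtpoly}. The hypothesis on $\phi$ allows us to obtain a large subspace on which $T$ vanishes.

\begin{lemma}\label{form}
Fix $D\ge1$ and $c>0$. Uniformly over symmetric $D$-linear forms $T$ with $\bias(T)\ge c$ and $\phi(T)\le n$, we have $\tau(T)=o(n)$.
\end{lemma}
\begin{proof}
If $D=1$, positive bias means $T=0$. If $D=2$, the bias is $2^{-\rank T}$ and $\tau(T)\le\rank T$. Let $D\ge3$ and use induction. For a subspace $K$ and $a\in E$, let $L_a^K$ be the linear map sending $y\in K$ to the form $T(a,y,\cdot)$ on $K^{D-2}$.

The next claim is an averaged variant of an argument of Haramaty and Shpilka \cite{hs}, see also \cite[Lemma 2.3]{lampert}.

\begin{claim}\label{avg}
For any symmetric $D$-linear form $T$ on $E$ with $D\ge3$, $\tau(T)\le2\,\E_{a\in E}\rank L_a^E$.
\end{claim}
\begin{proof}[Proof of Claim \ref{avg}]
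Let $M_0,M$ be linear maps between the same spaces, and let $\bar M:\ker M_0\to\operatorname{coker}M_0$ be induced by $M$. Then
\begin{align}
\rank M+\rank(M+M_0)\ge\rank M_0+2\rank\bar M.\label{schur}
\end{align}
Indeed, in suitable bases $M_0=\left(\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right)$, and $\bar M$ is the lower right block of both $M$ and $M+M_0$. Take a largest invertible submatrix of $\bar M$. Its Schur complements in $M$ and $M+M_0$ differ by a matrix of rank $\rank M_0$, so their ranks add up to at least $\rank M_0$. This is \eqref{schur}.

Put $\Phi(K)=\E_{a\in E}\rank L_a^K$. Suppose that $L_x^K\ne0$ for some $x\in E$, and let $K'$ be its kernel. By the symmetry of $T$, every form in the image of $L_x^K$ vanishes on $(K')^{D-2}$. So for $M_0=L_x^K$ and $M=L_a^K$, the map $L_a^{K'}$ factors through $\bar M$. Since $M+M_0=L_{a+x}^K$, averaging \eqref{schur} over $a$ gives
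\[
2\Phi(K)\ge\dim K-\dim K'+2\Phi(K').
\]
Start from $K=E$ and repeat until all $L_x^K$ are zero. Then $T$ vanishes on $K^D$, and $K$ has codimension at most $2\Phi(E)$.
\end{proof}

Fix $\eps\in(0,1)$. Write $T_a=T(a,\cdot)$, and note that $\phi(T_a)\le\phi(T)$. The set $\Gamma=\{a:\bias(T_a)\ge c/2\}$ has density at least $c/2$ in $E$, so its span $E_0$ has codimension at most $\log_2(2/c)$. Every element of $E_0$ is a sum of at most $6/c$ elements of $\Gamma$. Indeed, if $v_0,v_1,\dots$ are the partial sums of a shortest representation, then $v_0+\Gamma,v_3+\Gamma,v_6+\Gamma,\dots$ are disjoint. By induction and subadditivity, $\tau(T_a)\le\eps^2n$ for all $a\in E_0$ once $n$ is large.

Start from $K=E_0$. Whenever some $a\in K$ has $\rank L_a^K\ge2\eps n$, replace $K$ by a subspace $K'$ of codimension at most $\eps^2n$ in $K$ on which $T_a$ vanishes. The space $L_a^K(K')$ has dimension at least $\eps n$. It lies in the span that defines $\phi(T|_K)$, and its elements restrict to zero on $K'$. Hence $\phi(T|_{K'})\le\phi(T|_K)-\eps n$.

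The process therefore stops after at most $1/\eps$ steps, at a subspace $K$ of codimension at most $\eps n$ in $E_0$. Claim \ref{avg}, applied to $T|_K$, gives $\tau(T|_K)\le4\eps n$. So $\tau(T)\le5\eps n+\log_2(2/c)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{res}]
Put $Q=2^r$. As in \cite{tz}, the \emph{degree} of a function with values in $\Z/Q\Z$ is the least $D\ge0$ for which all its $(D+1)$-fold differences vanish. For $j\in\Z/Q\Z$, let $D_j(U)$ be the degree of $jw$ on a code $U$. It is at most $r$ by \eqref{der}, and it cannot increase on passing to a subcode. Consider all choices of a subsequence and of subcodes $U\subseteq V$ of codimension $o(n)$ for which the $D_j(U)$ do not depend on $n$. Fix one that minimizes $\sum_jD_j(U)$.

The $j$ with $D_j(U)=0$ are those for which $jw$ is identically zero on $U$. They form a subgroup $H$. Let $j\notin H$ and $D=D_j(U)$. The difference $\Delta_{h_1}\cdots\Delta_{h_D}(jw)(x)$ does not depend on $x$ and is symmetric in the $h_l$. It is additive in each of them, since $\Delta_{h+h'}=\Delta_h+\Delta_{h'}+\Delta_h\Delta_{h'}$. It therefore equals $(Q/2)T(h_1,\dots,h_D)$ for a symmetric $D$-linear form $T$ over $\F_2$. By \eqref{der},
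\[
(Q/2)\,T(h_1,\dots,h_D)\equiv j(-2)^{D-1}\sum_{i=1}^nh_{1,i}\cdots h_{D,i}\pmod Q.
\]
For $D\ge3$, the functions $(Q/2)T(x,y,\cdot)$ thus lie in the abelian group generated by the $n$ functions $h_{3,i}\cdots h_{D,i}\bmod Q$. Every subgroup of this group has at most $n$ generators, so $\phi(T)\le n$.

If $\bias(T)$ did not tend to $0$, Lemma \ref{form} would give, along a subsequence, further subcodes of codimension $o(n)$ with smaller $D_j$. This contradicts minimality. By \eqref{cs}, it follows that $\E_{x\in U}\,\ee(jw(x)/Q)\to0$ for every $j\notin H$. So $w\bmod Q$, which takes its values in the annihilator of $H$, converges in distribution to the uniform measure on this subgroup. For large $n$ it takes every value in it.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Suppose that, for some $R_0$, there is a sequence of counter-examples $V$ with $n\to\infty$. Take $\eta$ and the chains $U^0\supseteq\dots\supseteq U^N$ from Proposition \ref{chain}, let $g=g(U^0)$, and take $r$ from Proposition \ref{llt}.

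Keep a $1/g$ fraction of each block of $U^N$ and replace the other coordinates by zeros. This gives an isomorphic code with all weights divided by $g$, to which we apply Proposition \ref{res}. Along a subsequence, we obtain $U'\subseteq U^N$ of dimension at least $3k/8-o(n)\ge k/3$ and a divisor $d$ of $2^rg$, such that the weights of $U'$ modulo $2^rg$ are exactly the multiples of $d$.

In particular, $U'$ has at most $n/d$ nonzero weights. By \eqref{del}, $2^{k/3}\le(ed)^{n/d}$, that is, $d/\log_2(ed)\le y$ with $y=3/R\ge3$. The left side increases for $d\ge1$ and exceeds $y$ at $d=4y\log_2y$. Hence $d\le(12/R)\log_2(3/R)$.

The interval $[s(U^N)/2,s(U^0)/2]$ lies in $[1,n/2]$ and has length at least $k/1600$. Since $V$ is a counter-example, it contains a multiple $a$ of $d$ that is not a weight of $V$. Consecutive supports in the chain differ by at most one block, so some member $U$ satisfies $|a-s(U)/2|\le n^{1/2-\eta}$. As $U\supseteq U'$, the integer $a$ is congruent modulo $2^rg$ to a weight of $U$. By Proposition \ref{llt}, it is a weight of $U\subseteq V$ for large $n$, a contradiction.\qed

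\section{Counter-examples to stronger forms of the results}\label{counter}
\begin{prop}
In Theorem \ref{main}, the length of the interval cannot be increased beyond $k+2d$. For arbitrarily small rates $R$, the bound on $d$ cannot be decreased below $(2R)^{-1}\log_2(1/R)$.
\end{prop}
\begin{proof}
The span of $k$ unit vectors has weights $0,\dots,k$, which gives the first statement. For the second, take a direct sum of many copies of the simplex code of dimension $m$ and length $2^m-1$. Its rate is $R=m/(2^m-1)$, and all its weights are multiples of $2^{m-1}$. If two consecutive multiples of $d$ are weights, then $d\ge2^{m-1}\ge m/(2R)\ge(2R)^{-1}\log_2(1/R)$.
\end{proof}

Both restrictions in the definition of $\ell(A,n)$ are needed for \eqref{equiv}. If $A$ is the set of even weights, the odd weights form a long progression, but $k(A,n)=1$. If $A=[1,n/2]$, all weights above $n/2$ are permitted, but $k(A,n)=o(n)$ by Plotkin's bound.

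The passage to subcodes in the proof is needed as well. The code of all vectors $(x,x)$ and $(x,x+1^{n/2})$ has rate about $1/2$, and at least half of its vectors have weight exactly $n/2$. So \eqref{limit} fails for this code.

\section{Future work}
Corollary \ref{char} determines $k(A,n)/n$ up to a power. It does not give the exact asymptotics, and it does not decide the conjecture of \cite{aabs} for annuli. Although the length and the difference in Theorem \ref{main} are separately optimal, the resulting progression has only $\Omega(R^2n/\log(2/R))$ terms. We do not know whether there is always one with $\Omega(Rn/\log(2/R))$ terms, which would match \eqref{del}.

We have not estimated $n_0$, and it would be interesting to reach rates that decay polynomially with $n$. Another direction is to ask whether the distances of a nonlinear code of positive rate must contain a progression of linear length.

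\end{document}
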